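# The Exact Number of Arcs in Optimal Dubins' Paths on a Sphere with Unequal Left and Right Turning Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shortest paths on the unit sphere with prescribed end positions and headings, when the geodesic curvature is confined to an interval $[a,b]$ that need not be symmetric. Let $\delta=\arctan b-\arctan a$. For a vehicle that can turn both ways ($a<0<b$), we determine exactly the largest number of circular arcs in a shortest path. It equals $\lceil\pi/\delta\rceil+1$, except on an explicitly described set of intervals, where it equals $\lceil\pi/\delta\rceil+2$. Unequal radii produce an infinite family of exceptions that is absent for equal radii. For arbitrary $a<b$, we deduce a necessary and sufficient condition for all shortest paths to be of type $CGC$, $CCC$, or a subpath of these.

## 1 Introduction

A vehicle moving at constant speed on a sphere may turn more sharply to one side than to the other, for instance because of a steering fault. The same model describes a spinning rigid body whose control axis is not perpendicular to its spin axis. In the plane, Dubins [1] showed that a shortest path has at most three arcs, and unequal left and right radii do not change this [2]. On a sphere, the number of arcs depends on the radii.

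Write $C$ for a tight turn and $G$ for a great circular arc. For equal turning radii $r$, Dubins' list $CGC$, $CCC$ was established by Monroy-Pérez [3] for $r=1/\sqrt2$, and by Darbha et al. [4] for $r\le1/2$. Analytic solutions in the latter range are given in [5]. Kumar et al. [6] obtained candidate lists with at most four arcs for $r\le1/\sqrt2$ and five arcs for $r\le\sqrt3/2$. For the equivalent system on $SO(3)$, Agrachev and Gamkrelidze [7] bounded the number of switchings by $\pi/\arccos r$ using the second variation; see also [8] and Section 4.

Unequal radii have been studied in the language of products of rotations about two axes. Billig [9] found the relation between the interior arc angles. Aiello et al. [10] added second order tests and comparisons with other decompositions. They excluded four consecutive turns when the angle between the axes exceeds $2\pi/3$. For equal radii, they also excluded four turns for perpendicular axes and bounded longer sequences, but they note that carrying these bounds over to unequal radii lacks a proof. Their conditions are necessary ones, and do not show which numbers of arcs occur.

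The main contribution of this article is the exact maximal number of arcs for every pair of left and right turning radii. It extends the main theorem of [4] to a characterization of all curvature intervals for which Dubins' list is valid. The upper bounds come from shortcuts in the polygon formed by the centers of the turns. The lower bounds show that the remaining longest paths are globally optimal for suitable end configurations. For a vehicle that turns to one side only, we show that Dubins' list fails, but we do not compute the exact number of arcs.

Section 2 describes the model, and Section 3 states and proves the results. Section 4 gives consequences and examples. Two computational lemmas are proved in the Appendix.

## 2 Mathematical Formulation

### 2.1 Model

Let $\mathbf X$ be the position, $\mathbf T$ the unit tangent, and $\mathbf N=\mathbf X\times\mathbf T$. With arc length as parameter and geodesic curvature $u$,
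$$\mathbf X'=\mathbf T,\qquad \mathbf T'=-\mathbf X+u\mathbf N,\qquad \mathbf N'=-u\mathbf T,\qquad a\le u\le b. \tag{1}$$
The configuration is the matrix $g\in SO(3)$ with columns $\mathbf X,\mathbf T,\mathbf N$. A reflection changes the sign of $u$, so we assume throughout that $a<b$ and $|a|\le b$. Put
$$\alpha=-\arctan a,\quad \beta=\arctan b,\quad \delta=\alpha+\beta,\quad p=\cos\alpha,\quad q=\cos\beta. \tag{2}$$
Then $p\ge q$.

Arcs with $u=b$, $u=a$ and $u=0$ are denoted by $L$, $R$ and $G$, and $C$ stands for $L$ or $R$. The arc $L_\phi$ of angle $\phi$ has length $q\phi$. It multiplies $g$ on the right by the rotation through $\phi$ about $\mathbf u_L=(\sin\beta,0,q)^T$. The arc $R_\phi$ has length $p\phi$ and axis $\mathbf u_R=(-\sin\alpha,0,p)^T$.

The points $g\mathbf u_L$ and $g\mathbf u_R$ are the *$L$-center* and the *$R$-center* of $g$. They lie at spherical distance $\delta$ and determine $g$. A tight turn fixes its own center and rotates the other center counterclockwise about it.

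Hence the centers $c_0,\dots,c_k$ of $k+1$ alternating turns form a *chain*: a geodesic polygonal line with $k$ edges of length $\delta$, whose vertices are labelled alternately $L$ and $R$. Conversely, a chain joining a center of one configuration to a center of another, with matching labels, defines a path between the configurations. The arc angle at $c_j$ is the counterclockwise angle from the preceding vertex to the following one. At each end, the other center of the end configuration serves as the missing neighbor. In particular, a left turn of the chain through $x$ corresponds to an arc of angle $\pi+x$.

The *chord* of a chain is the shortest geodesic between its ends. We call the chain *convex* if it coincides with its chord, or if chain and chord bound a convex polygon that lies to the left of the chain and within an open hemisphere. The angles $\Gamma,\Gamma'$ of this polygon at $c_0,c_k$ are the *base angles*. If $x_j$ are the turning angles, the Gauss–Bonnet formula gives
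$$\Gamma+\Gamma'\ge x_1+\dots+x_{k-1}. \tag{3}$$

**Replacement rule.** Suppose a second convex chain has the same labelled ends, and base angles $\gamma\le\Gamma$ and $\gamma'\le\Gamma'$. Then the arcs about $c_1,\dots,c_{k-1}$ can be replaced by the path of the second chain, with first and last arcs of angles $\Gamma-\gamma$ and $\Gamma'-\gamma'$.

Now let $a<0<b$. The point $\mathbf N$ lies between the two centers, at distance $\alpha$ from the $R$-center and $\beta$ from the $L$-center. An arc $G$ of length $t$ rotates both centers through $t$ about $\mathbf N$. Therefore the distance between the first and last centers of a $CGC$ path is at most
$$2\alpha\ \text{ for } RGR,\qquad \delta\ \text{ for } RGL \text{ and } LGR,\qquad 2\beta\ \text{ for } LGL. \tag{4}$$
Here a missing turn is regarded as a turn of angle zero.

### 2.2 Shortest path problem formulation

Given $g_f\in SO(3)$, we minimize $\ell$ over measurable controls satisfying (1), with $g(0)=I_3$ and $g(\ell)=g_f$. Rotations about $\mathbf u_L$ and $\mathbf u_R$ generate $SO(3)$, so an optimal path exists by Filippov's theorem [11].

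Subpaths of optimal paths are optimal. Reversing the order of the arcs also preserves optimality. Indeed, with $J=\operatorname{diag}(-1,1,-1)$, the map $g\mapsto Jg^{-1}J$ reverses products and fixes the rotation produced by each arc.

Let $\nu(a,b)$ be the largest number of arcs in an optimal path, over all $g_f$. Only maximal arcs of positive length are counted.

## 3 Main Results

Set $m=\lceil\pi/\delta\rceil$. Except in Corollary 3.2 and Lemma 3.11, we assume $a<0<b$, that is, $0<\alpha\le\beta<\pi/2$.

For $\lambda\in[0,1)$ and $\mu=\sqrt{1-\lambda^2}$, define
$$\begin{aligned}
x_R&=2\arctan\frac{\lambda\sin\alpha}{\mu}, & x_L&=2\arctan\frac{\lambda\sin\beta}{\mu},\\
\chi_R&=\arctan\frac{\tan\alpha}{\mu}, & \chi_L&=\arctan\frac{\tan\beta}{\mu}.
\end{aligned}\tag{5}$$
The sum $\chi=\chi_R+\chi_L$ increases from $\delta$ to $\pi$. For $n\ge1$ and $n\chi<\pi$, let
$$\begin{aligned}
d_n(\lambda)&=2\arcsin\left(\sqrt{1-\lambda^2p^2}\,\sin n\chi\right),\\
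\omega_n(\lambda)&=\arg(\cos n\chi+\mathrm i\lambda p\sin n\chi)\in[0,\pi],\\
\Delta_n(\lambda)&=2p\,\omega_n-n(px_R+qx_L).
\end{aligned}\tag{6}$$
Finally, let
$$S(y)=\arcsin\frac{\sin y}{\sin\beta}+q\arccos\frac{\tan y}{\tan\beta},\qquad 0\le y\le\beta. \tag{7}$$
This function is increasing, because $S'(y)=\sqrt{\sin^2\beta-\sin^2y}\,/\cos y$.

The exceptional intervals are described by two conditions.

**(A)** We have $\delta>\pi/2$, and both of the following hold:
$$\sin\alpha\sin\beta+(\sin^2\alpha+\sin^2\beta)\cos\delta>0, \tag{8}$$
$$\pi-\delta>\beta\quad\text{or}\quad S(\pi-\delta)>\pi p/2. \tag{9}$$

**(B)** The number $m=2n+1$ is odd, and $\Delta_n(\lambda_*)<\pi(p-q)$, where $\lambda_*$ solves $d_n(\lambda_*)=2\pi-(m+1)\delta$.

The root $\lambda_*$ exists and is unique. Indeed, $0<2\pi-(m+1)\delta\le2n\delta$, and $d_n$ decreases strictly from $2n\delta$ to $0$ by Lemma 3.4 below.

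**Theorem 3.1.** *Let $a<0<b$. Every optimal path is a $CGC$ path, a subpath of one, or a sequence of alternating tight turns. Moreover,*
$$\nu(a,b)=\begin{cases}\lceil\pi/\delta\rceil+2,&\text{if (A) or (B) holds},\\ \lceil\pi/\delta\rceil+1,&\text{otherwise}.\end{cases}$$

**Corollary 3.2.** *Let $a<b$ be arbitrary. All optimal paths are of type $CGC$, $CCC$, or a subpath of these, if and only if $ab\le-1$ and (A) fails.*

The proof has the following steps.

- Pontryagin's principle and the second variation restrict the possible chains (Lemmas 3.3–3.5 and Corollary 3.6).
- Shortcuts give the upper bound for $\delta<\pi/2$ (Lemmas 3.7–3.9). Lemma 3.10 treats $\delta\ge\pi/2$.
- Some final configuration requires $m+1$ arcs (Lemma 3.11).
- Under (A) or (B), a sequence of $m$ half circles is uniquely optimal. Perturbing it gives an optimal path with $m+2$ arcs (Lemmas 3.12 and 3.13).

### 3.1 Application of Pontryagin's principle

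The first lemma is known in substance [6, 8, 9, 10]. We include its proof to fix the parameter $\lambda$.

**Lemma 3.3.** *An optimal path is a $CGC$ path, a subpath of one, or a finite sequence of alternating turns. In the last case there is $\lambda\in[0,1)$ such that all interior $L$ arcs have angle $\pi+x_L$ and all interior $R$ arcs have angle $\pi+x_R$.*

*Proof.* The maximum principle for left-invariant systems [11] provides a constant unit vector $\mathbf M$ and a constant $\lambda\ge0$ such that $\psi=g^T\mathbf M$ satisfies
$$u\psi_1+\psi_3=\max_{a\le v\le b}(v\psi_1+\psi_3)=\lambda$$
almost everywhere. The value $\lambda=0$ is the abnormal case. By (1), $\psi_1'=\psi_2$ and $\psi_2'=-\psi_1+u\psi_3$. Hence
$$\psi_1''+(1+u^2)\psi_1=\lambda u. \tag{10}$$
The path follows $L$ where $\psi_1>0$, and $R$ where $\psi_1<0$.

If $\psi_1$ never vanishes, there is one arc. Otherwise $\lambda\le1$, and $\psi=(0,\pm\mu,\lambda)$ at each zero of $\psi_1$. Along an $L$ arc starting at a zero, (10) gives
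$$\psi_1=2q\sin\tfrac\phi2\left(\lambda\sin\beta\sin\tfrac\phi2+\mu\cos\tfrac\phi2\right).$$
Along an $R$ arc, $-\psi_1$ has the same form with $p,\alpha$ in place of $q,\beta$.

If $\lambda<1$, the zeros are simple, and the next zero occurs at $\phi=\pi+x_L$ or $\phi=\pi+x_R$. If $\lambda=1$, a turn between two zeros is a full circle, which is not optimal. The zeros then form a single interval, possibly a point, and $u=0$ on it by (10). ∎

### 3.2 Regular chains and the second variation

Call a chain *regular with parameter $\lambda$* if it turns left through $x_L$ at each interior $L$-vertex and through $x_R$ at each interior $R$-vertex. We write $x_j,\chi_j$ and $r_j\in\{p,q\}$ for the values belonging to the label of $c_j$, and put $\rho_j=\sqrt{1-\lambda^2r_j^2}$.

**Lemma 3.4.** *A regular chain $c_0,\dots,c_k$ with $k\ge2$ has the following properties.*

1. *There is a unit vector $\mathbf M$ such that $\langle\mathbf M,c_j\rangle=\lambda r_j$ and $c_j$ has longitude $j\chi$ about $\mathbf M$.*
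2. *Let $\lambda>0$. If $k$ is even and $k\chi<2\pi$, or $k$ is odd and $(k+1)\chi\le2\pi$, then the chain is convex and all angles of its polygon lie in $(0,\pi)$.*
3. *If $k=2n$ and $n\chi<\pi$, the chord length is positive and strictly decreasing in $\lambda$. If the ends are $R$-vertices, this length is $d_n(\lambda)$ and both base angles equal $\gamma_n(\lambda):=\omega_n-x_R/2$. Thus*
$$\Delta_n=2p\gamma_n-nqx_L-(n-1)px_R. \tag{11}$$
4. *If $\chi\le\pi/2$ and $j\ge1$, two $L$-vertices whose longitudes differ by at most $2j\chi$ modulo $2\pi$ are at distance at most $2j\delta$.*
5. *If $n\delta<\pi/2$, then $\Delta_n\ge(p-q)\omega_n$. Moreover, once $\Delta_n\ge\pi(p-q)$, this inequality persists for all larger $\lambda$ with $n\chi<\pi$.*

*Proof.* See Appendix 5.1. ∎

We also need a kinematic identity. Let a convex polygonal line with edges of fixed lengths move so that $c_0$ is fixed and its chord stays on a fixed great circle. Let $\mathbf e$ be the pole of that circle to the left of the chord from $c_0$ to $c_k$. If $d$ is the chord length and $\gamma,\gamma'$ are the base angles, then
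$$-\dot\gamma\,c_0+\sum_{j=1}^{k-1}\dot x_jc_j-\dot\gamma'\,c_k=\dot d\,\mathbf e. \tag{12}$$
Both sides are the angular velocity of the frame at $c_k$ aligned with the chord. The left side adds the relative angular velocities at the joints.

The next lemma computes the second variation, as used in [7, 10], in convenient coordinates. For $W\in\mathbb R^{k-1}$, set
$$F(W)=\sum_{j=1}^{k-2}W_jW_{j+1}-\cos\chi\sum_{j=1}^{k-1}W_j^2,\qquad
\mathcal H=\Big\{W:\sum_{j=1}^{k-1}W_j\sin\chi_j=0\Big\}.$$

**Lemma 3.5.** *Consider a path whose chain is regular, with $k\ge2$ edges.*

1. *Suppose the path is optimal and both end arcs have positive length. Then $F\le0$ on $\mathcal H$. If $\lambda=0$, then $F\le0$ on all of $\mathbb R^{k-1}$.*
2. *Suppose $\lambda>0$ and $F$ is negative definite on $\mathcal H$. Then the vector of arc angles is a strict local minimizer of $\sum r_j\phi_j$ among all $\phi\in\mathbb R^{k+1}$ giving the same final configuration. No sign condition on the $\phi_j$ is imposed.*

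*Proof.* See Appendix 5.2. ∎

**Corollary 3.6.** *An optimal path with $k+1\ge4$ arcs satisfies $k\chi\le2\pi$, with strict inequality if $k$ is even. If $\lambda=0$, it satisfies $k\delta\le\pi$.*

*Proof.* The eigenvalues of $F$ are $\cos(j\pi/k)-\cos\chi$ for $1\le j<k$. At most one is positive, and none is positive if $\lambda=0$. This gives the weak inequalities.

If $k$ is even and $k\chi=2\pi$, the chain closes up at $c_k=c_0$. Its interior arcs have total length greater than $\pi(p+q)$. They can be replaced by one arc of angle $\pi-x_0$ about $c_0$, which is shorter. ∎

### 3.3 Non-optimality of long sequences of turns

**Lemma 3.7.** *Suppose the chain of an optimal path has $\lambda>0$, has $2n\ge4$ edges, and has $L$-vertices at both ends. Then its chord is longer than $(2n-2)\delta$.*

*Proof.* By Corollary 3.6 and Lemma 3.4, the chain is convex. By symmetry its base angles have a common value $\Gamma<\pi$. Suppose the chord is at most $(2n-2)\delta$.

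The perimeter of a convex polygon is less than $2\pi$. Hence there is an isosceles triangle, possibly flat, with this chord as base and legs of length $(n-1)\delta$. Place it on the same side of the chord as the polygon. Let $\gamma$ be its base angle and $x<\pi$ its turning angle at the apex.

If $\gamma\ge\Gamma$, the triangle contains the polygon. This is impossible, since the polygon is convex and has the larger perimeter. Thus $\gamma<\Gamma$, and the replacement rule applies to the two legs, divided into edges of length $\delta$.

The new chain has one fewer interior vertex of each label. By (3), $2\gamma\ge x$. The change in length is therefore at most
$$2q(\Gamma-\gamma)+px-\pi(p+q)<2\pi q+(p-q)x-\pi(p+q)\le0.$$
This contradicts optimality. ∎

**Lemma 3.8.** *If $h=2n\ge4$ and $h\delta\ge\pi$, no path with $h+2$ arcs is optimal.*

*Proof.* Suppose $c_0,\dots,c_{h+1}$ is the chain of such an optimal path. By Corollary 3.6, $\lambda>0$ and $\chi<\pi/2$. After reversing the path if necessary, $c_0$ is an $R$-vertex. Lemma 3.7 gives
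$$\operatorname{dist}(c_1,c_{h+1})>(h-2)\delta\ge2\delta.$$
Lemma 3.4(4) then forces $2\pi-h\chi>2\chi$.

Extend the regular chain backwards by one vertex $c_{-1}$. The extended chain is convex, because $(h+2)\chi<2\pi$. Hence the original chain is convex, with base angles $\Gamma<\pi-x_R$ and $\Gamma'<\pi$. Since $0<2\pi-(h+2)\chi\le(h-2)\chi$, Lemma 3.4(4) also gives
$$\operatorname{dist}(c_{-1},c_{h+1})\le(h-2)\delta.$$

Rotate $c_1$ counterclockwise about $c_0$ through an angle $\theta$. The moving point reaches $c_{-1}$ at $\theta=\pi-x_R$, and it is closest to $c_{h+1}$ at $\theta=\Gamma$. So for some $\theta\in(0,\Gamma]$ it occupies a position $Y$ with
$$\operatorname{dist}(Y,c_{h+1})=(h-2)\delta.$$
The meridian from $c_0$ towards $\mathbf M$ bisects the angle between $c_1$ and $c_{-1}$. Hence $\langle\mathbf M,Y\rangle\ge\lambda q$.

Consider the convex chain that goes from $c_0$ to $Y$, turns through an angle $x$, and continues straight to $c_{h+1}$. Its first base angle is $\gamma=\Gamma-\theta$. We claim that its second base angle satisfies $\gamma'\le\Gamma'$.

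At the last switch of the path, $\mathbf M=\mu\mathbf T+\lambda\mathbf N$, and $\mathbf T$ is the left pole of the edge $c_hc_{h+1}$. If $\langle\mathbf T,Y\rangle<0$, then $\langle\mathbf N,Y\rangle>q$. Thus $Y$ is within $\beta$ of $\mathbf N$, and so within $2\beta<(h-2)\delta$ of $c_{h+1}$, which is false. Therefore $Y$ lies on the inner side of the last edge. It also lies on the inner side of the chord, and the claim follows.

By (3), $qx\le p\gamma+q\gamma'$. The replacement rule now gives a path of length
$$p(\Gamma-\gamma)+q(\Gamma'-\gamma')+qx+(n-1)\pi(p+q)<n\pi(p+q).$$
The $h$ arcs that it replaces have length greater than $n\pi(p+q)$. ∎

**Lemma 3.9.** *Let $m=2n+1$. If a path with $m+2$ arcs is optimal, then it begins and ends with $R$, and (B) holds.*

*Proof.* By Corollary 3.6, $\lambda>0$ and $(n+1)\chi<\pi$. Moreover, $0<2\pi-(m+1)\chi\le2n\chi$. If the ends were $L$-vertices, Lemma 3.4(4) would bound the chord by $2n\delta$, contrary to Lemma 3.7. So the ends are $R$-vertices.

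For $\xi\in[0,\lambda]$, define $\xi'$ by $d_n(\xi')=d_{n+1}(\xi)$. By Lemma 3.4(3), $\xi'$ increases continuously from $\lambda_*$. We claim that
$$\gamma_n(\xi')<\gamma_{n+1}(\xi)\qquad(0\le\xi\le\lambda).$$
This holds at $\xi=0$, where the right side is $\pi$.

Suppose equality holds at some $\xi>0$, and place the two regular chains on a common chord. They then share their first and last edges. Thus the vertices $c_1,c_m$ of the longer chain are at distance at most $(2n-2)\delta$. By Lemma 3.4(3), the same bound holds at the parameter $\lambda$. This contradicts Lemma 3.7 if $n\ge2$, and positivity of the chord if $n=1$. The claim follows by continuity.

We may therefore replace the $m$ interior arcs using the regular chain with $2n$ edges and parameter $\lambda'$. By (11), the new length is
$$2p\gamma_{n+1}(\lambda)+\pi\big(nq+(n-1)p\big)-\Delta_n(\lambda').$$
If (B) fails, Lemma 3.4(5) gives $\Delta_n(\lambda')\ge\pi(p-q)$. The new length is then less than $\pi((n+1)q+np)$, which is less than the length replaced. ∎

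### 3.4 Non-optimality of $CCCC$ paths

**Lemma 3.10.** *Let $\delta\ge\pi/2$. No path with five arcs is optimal. If a path with four arcs is optimal, then (A) holds.*

*Proof.* The first statement follows from Corollary 3.6, since $4\chi\ge2\pi$. An optimal path with four arcs has $\lambda>0$. After reversal, its interior is $L_{\pi+x_L}R_{\pi+x_R}$, with centers $c_1,c_2$. We treat the three ways in which (A) can fail.

*Case 1: $\delta=\pi/2$.* The axes are perpendicular, so conjugation by $L_\pi$ inverts rotations about $\mathbf u_R$. The interior therefore has the same end configurations as $L_{x_L}R_{\pi-x_R}L_\pi$, which is shorter by $2px_R$.

*Case 2: $\delta>\pi/2$ and (8) fails.* For $W=(\sin\chi_R,-\sin\chi_L)\in\mathcal H$,
$$F(W)=\sin\chi_R\sin\chi_L\left[(1-\mu^2\cot\alpha\cot\beta)(\sin^2\chi_R+\sin^2\chi_L)-1\right].$$
The bracket is nonnegative at $\lambda=0$. It is strictly increasing in $\lambda$, because $\cot\alpha\cot\beta<1$. This contradicts Lemma 3.5.

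*Case 3: $\delta>\pi/2$ and (9) fails.* The isosceles triangle $c_1c_2c_3$ has base $D$ and base angles $\pi-\sigma$, where
$$\sin\frac D2=\sin\delta\cos\frac{x_R}2,\qquad \tan\sigma=\frac{\tan(x_R/2)}{|\cos\delta|},\qquad 0<\sigma<\frac\pi2.$$
In particular, $D/2<\pi-\delta\le\beta$. Also,
$$\sin\alpha=\sin\delta\cos\beta+|\cos\delta|\sin\beta\le2|\cos\delta|\sin\beta.$$
By (5), this gives $\tan\sigma\le2\tan(x_L/2)$, and hence $\sigma\le x_L$.

On the opposite side of the base, erect an isosceles triangle with legs $\beta$. Let $t$ be its apex angle and $\gamma$ its base angle. The right triangle formulas give $t+2q\gamma=2S(D/2)$. Taking its apex as the pole $\mathbf N$ of a great circular arc, we can replace the two interior arcs by
$$L_{x_L-\sigma+\gamma}\;G_t\;L_{\pi-\sigma+\gamma}.$$
All angles are nonnegative. Since $S$ is increasing and (9) fails, the length is
$$2S(D/2)+q(\pi+x_L)-2q\sigma<\pi p+q(\pi+x_L).$$
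This is less than the length replaced. ∎

### 3.5 Attainment of the bounds

The count in the next lemma is Lowenthal's number of rotations about two axes needed to generate $SO(3)$ [12].

**Lemma 3.11.** *For any $a<b$ with $\delta<\pi/2$, some $g_f$ is reached neither by an admissible $CGC$ path nor by at most $m$ tight turns. For all $a<0<b$, we have $\nu\ge m+1$.*

*Proof.* Let $\delta<\pi/2$. If $m$ is odd, let $g_f$ send $(\mathbf u_R,\mathbf u_L)$ to $(-\mathbf u_R,-\mathbf u_L)$. If $m$ is even, let it send them to $(-\mathbf u_L,-\mathbf u_R)$.

A connecting chain with $k$ edges must span the distance $\pi$ if $k\equiv m-1\pmod2$, and $\pi-\delta$ otherwise. Since $(m-1)\delta<\pi$, this forces $k\ge m$.

If $a<0$, the bounds (4) exclude $CGC$ paths. For even $m$, this uses $\delta<\pi/3$. If $a\ge0$, a $G$ arc is either inadmissible or an $R$ arc.

If $\delta\ge\pi/2$, then $m=2$, and paths with at most two arcs reach only a null set in $SO(3)$. ∎

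Let $K(\lambda)$ be the path $L_{\pi+x_L}R_{\pi+x_R}L_{\pi+x_L}\cdots$ with $m$ arcs. Its centers $c_1,\dots,c_m$, together with the other centers $c_0,c_{m+1}$ of its end configurations, form a regular chain.

**Lemma 3.12.** *If (A) or (B) holds, then $K(0)$ is the only optimal path between its end configurations.*

*Proof.* Place $c_j$ on the equator at longitude $j\delta$, and let $\ell_0$ be the length of $K(0)$. By Lemma 3.3, any $m$ consecutive interior arcs of an optimal path have length at least $\ell_0$. Hence an optimal chain has at most $m$ edges. It joins $c_0$ or $c_1$ to $c_m$ or $c_{m+1}$.

*Suppose (A) holds.* Then $m=2$ and $\ell_0=\pi(p+q)$. Inequality (8) gives $\delta<2\pi/3$, so $\operatorname{dist}(c_0,c_3)=2\pi-3\delta\in(0,\delta)$. The only point at distance $\delta$ from both $c_0$ and $c_2$ is $c_1$, and similarly for $c_1,c_3$. So every chain with at most two edges yields $K(0)$. It remains to examine paths with a $G$ arc of length $t\in(0,2\pi)$.

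- *$LGR$ and $RGR$.* The first would require $\operatorname{dist}(c_1,c_2)<\delta$. The second would require $2\pi-2\delta\le2\alpha$. Both inequalities are false.

- *$RGL$.* The line $c_0,\mathbf N,c_3$ turns left through $t$. If $t>\pi$, both tight turns have angles greater than $\pi$, so the length exceeds $\ell_0$. If $t\le\pi$, the length is $\ell_0+t-p\gamma-q\gamma'$, where $\gamma,\gamma'$ are the base angles. Vary $t$ with the side lengths $\alpha,\beta$ fixed, and take the inner product of (12) with $\mathbf N$:
$$\frac{d}{dt}(t-p\gamma-q\gamma')=\dot d\,\langle\mathbf N,\mathbf e\rangle>0\qquad(0<t<\pi).$$
Here both factors on the right are negative. Since $t-p\gamma-q\gamma'$ vanishes at $t=0$, the length again exceeds $\ell_0$.

- *$LGL$.* This requires $\pi-\delta\le\beta$. Let $\gamma<\pi/2$ be the base angle of the triangle $c_1\mathbf Nc_3$. If $t\le\pi$, the turns have angles $\gamma$ and $\pi+\gamma$. The length is $2S(\pi-\delta)+\pi q$, which exceeds $\ell_0$ by (9). If $t>\pi$, the turns have angles $2\pi-\gamma$ and $\pi-\gamma$. The length then exceeds $\pi+2\pi q>\ell_0$.

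*Suppose (B) holds.* Then $\ell_0=\pi((n+1)q+np)$ and $2n\delta<\pi\le m\delta$. We first consider optimal chains, according to their ends.

- *From $c_1$ to $c_m$.* The chord has length $2n\delta$, and there are at most $2n$ edges. The chain is straight, so the path is $K(0)$.

- *From $c_0$ to $c_{m+1}$.* The chord has length $2\pi-(m+1)\delta>(2n-2)\delta$. So there are $2n$ edges. Corollary 3.6 gives $n\chi<\pi$ for $n\ge2$, and this is automatic for $n=1$. Hence the parameter is $\lambda_*$, and both end arcs have angle $\pi-\gamma_n(\lambda_*)$. By (11), the length is
$$\ell_0+\pi(p-q)-\Delta_n(\lambda_*)>\ell_0.$$

- *From $c_0$ to $c_m$.* The chord has length $2\pi-m\delta>(m-2)\delta\ge\delta$. So there are $m$ edges, and the interior arcs have length at least $\ell_0-\pi q$. We claim that all interior vertices lie strictly on one side of the equator.

  If the parameter is positive, then $m\chi\le2\pi$. The chord exceeds $\delta$, so Lemma 3.4(1) gives $2\pi-m\chi>\chi$. The claim follows from Lemma 3.4(2). If the parameter is zero, Corollary 3.6 gives $m\delta=\pi$, and the chain is half of a great circle. It does not lie on the equator, since one end arc would then vanish.

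  If the vertices lie to the south, the first arc has angle greater than $\pi$. If they lie to the north, the last arc does. In both cases the length exceeds $\ell_0$.

- *From $c_1$ to $c_{m+1}$.* This reduces to the preceding case by reversal.

Finally, (4) excludes every $CGC$ path, except possibly $RGR$ when $n=1$ and $d:=2\pi-4\delta\le2\alpha$. For $n=1$, formula (11) and the right triangle formulas give
$$\pi(p-q)-\Delta_1(\lambda_*)=2p\arcsin\frac{\tan(d/2)}{\tan\delta}-2q\arcsin\frac{\sin(d/2)}{\sin\delta}. \tag{13}$$
If $d\le2\alpha$, the ratio of the first argument to the second is $\cos\delta/\cos(d/2)\le q/p$. Convexity of $\arcsin$ on $[0,1]$ then makes (13) nonpositive, contrary to (B). ∎

**Lemma 3.13.** *If (A) or (B) holds, some optimal path has $m+2$ arcs.*

*Proof.* Suppose that no optimal path has $m+2$ arcs.

*Step 1: for $k=m+1$ and small $\lambda$, the form $F$ is negative definite on $\mathcal H$.* By continuity, it suffices to take $\lambda=0$. For $m=2$, the assertion is exactly (8).

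For $m=2n+1$, we have $\pi<(m+1)\delta<2\pi$. Hence $F$ has one positive and $m-1$ negative eigenvalues. Put
$$W_j^*=r_j-p\,\frac{\cos((j-n-1)\delta)}{\cos((n+1)\delta)}.$$
This vanishes for $j=0,m+1$ and is positive in between. It also satisfies
$$W^*_{j-1}-2\cos\delta\,W^*_j+W^*_{j+1}=2\sin\delta\sin\chi_j.$$
Thus $F(W^*)>0$, and $\mathcal H$ is the $F$-orthogonal complement of $W^*$. The assertion follows.

*Step 2: compactness.* Suppose $K(\lambda)$ is uniquely optimal. Consider optimal paths whose end configurations converge to those of $K(\lambda)$, and whose lengths have limit superior at most its length. The number of arcs is bounded. So every subsequence has a further subsequence of a fixed type with convergent angles. The limit is optimal, and hence equals $K(\lambda)$.

Interior turns have angles at least $\pi$ and cannot disappear in the limit. Therefore the paths eventually consist of the arcs of $K(\lambda)$ with slightly changed angles, possibly with one short additional turn at each end. The only other possibility, for $m=2$, is $LGR$ with a short $G$ arc.

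*Step 3: $K(\lambda)$ is uniquely optimal for small $\lambda>0$.* By Lemma 3.12, Step 2 applies to $K(0)$ and to optimal paths reaching the end of $K(\lambda)$. A nontrivial $LGR$ path is impossible for $m=2$, since $\operatorname{dist}(c_1,c_2)=\delta$. So an optimal chain joins two vertices $c_i,c_j$ of the chain of $K(\lambda)$ using $j-i\in\{m-1,m\}$ edges. If $j-i=1$, the path is $K(\lambda)$.

Otherwise the optimal chain is regular with a small parameter. By Lemma 3.4(1), the chord of a regular chain with these labels satisfies
$$\cos d=\lambda^2r_ir_j+\rho_i\rho_j\cos((j-i)\chi).$$
The right side is analytic on $[0,1)$, and it is not constant. For even $j-i$, this follows from Lemma 3.4(3). For odd $j-i=m$, the chord is $2\pi-m\delta>\delta$ at $\lambda=0$ and tends to $\delta$ as $\lambda\to1$.

So this function is injective on some interval $[0,\lambda_0)$, and the two chains have the same parameter. Their common ends are distinct and lie in an open hemisphere. Hence the chains coincide, and the path is $K(\lambda)$.

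*Step 4: extension.* Fix a small $\lambda>0$. Form $K_\varepsilon$ by adding turns of angle $\varepsilon$ about $c_0$ and $c_{m+1}$ to $K(\lambda)$. Apply Step 2 to optimal paths between the end configurations of $K_\varepsilon$ as $\varepsilon\downarrow0$.

For $m=2$, the inner product of the initial $L$-center and the final $R$-center of $K_\varepsilon$ is
$$\cos\delta-\varepsilon\det(c_0,c_1,c_2)-\varepsilon\det(c_1,c_2,c_3)+O(\varepsilon^2).$$
Both determinants are positive, since the chain turns left. These centers are therefore more than $\delta$ apart, and (4) excludes $LGR$.

Thus in every case the optimal angle vectors converge in $\mathbb R^{m+2}$ to $\phi^*=(0,\pi+x_L,\dots,0)$. By Step 1 and Lemma 3.5(2), $\phi^*$ is a strict constrained minimizer in some neighborhood.

Adding $(\varepsilon,0,\dots,0,\varepsilon)$ to angle vectors adds a constant to the length, and multiplies the final configuration on the left and right by fixed rotations. So the angle vector of $K_\varepsilon$ is the strict constrained minimizer in the translated neighborhood. For small $\varepsilon$, this neighborhood contains the optimal angle vectors. Hence $K_\varepsilon$ is optimal. It has $m+2$ arcs, a contradiction. ∎

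*Proof of Theorem 3.1.* The path types are given by Lemma 3.3. The upper bound follows from Lemma 3.10 if $m=2$, and from Lemma 3.8 with $h=m$ if $m\ge4$ is even. For odd $m$, it follows from Lemma 3.8 with $h=m+1$ and from Lemma 3.9. Lemmas 3.11 and 3.13 give the matching lower bounds. ∎

*Proof of Corollary 3.2.* The inequality $ab\le-1$ is equivalent to $\delta\ge\pi/2$. If it holds, then $a<0<b$ and $m=2$, and Theorem 3.1 applies. If it fails, then $m\ge3$, and Lemma 3.11 gives a configuration that no path in Dubins' list reaches. ∎

## 4 Results and Conclusions

**Equal radii.** If $p=q=r$, then (B) never holds, by Lemma 3.4(5). Condition (A) becomes $1/2<r<1/\sqrt2$. Hence $\nu=4$ on this interval, and $\nu=\lceil\pi/(2\arccos r)\rceil+1$ elsewhere. This recovers the path lists of [3, 4] and confirms the window of four-arc paths observed numerically in [6, 10]. It also shows that the $CCCCC$ candidates of [6] are never optimal for $r\le\sqrt3/2$.

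Theorem 1 of [8] states an upper bound on the number of switchings that is asymptotic to $\pi/(4\arccos r)$. For $r$ near $1$, this is incompatible with the reachability count of [12] and Lemma 3.11. We have not used that bound.

**Three arcs with unequal radii.** Inequality (8) fails when $\delta\ge2\pi/3$, in agreement with [10]. For fixed $\alpha>0$, its left side tends to $-\sin^3\alpha$ as $\beta\to\pi/2$. So however wide one turn is, Dubins' list is valid once the opposite turn is tight enough. The list is also valid on the whole curve $ab=-1$, which contains the case treated in [3].

The global condition (9) cannot be omitted. For $\alpha=20^\circ$ and $\beta=85^\circ$, the left side of (8) is about $0.054$, so some $CCCC$ paths pass the second order test. However, $S(\pi-\delta)\approx1.432$ and $\pi p/2\approx1.476$, so none of them is optimal.

**Exceptions caused by asymmetry.** Let $m\ge3$ be odd and $\delta=\pi/m$. Then $\lambda_*=0$ and $\Delta_n(\lambda_*)=0$. Consequently $\nu=m+1$ for equal radii, whereas $\nu=m+2$ for any unequal radii, however close. For each such unequal pair, the exception persists when $\delta$ is slightly increased.

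For $\pi/3\le\delta<\pi/2$, formula (13) puts the criterion in closed form. Five arcs occur exactly when
$$q\arcsin(2\cos\delta)<p\arcsin\frac{2\cos^2\delta}{1-2\cos^2\delta}.$$
For example, $(\alpha,\beta)=(10^\circ,52^\circ)$ gives $\nu=5$, while $(31^\circ,31^\circ)$ gives $\nu=4$.

**Rigid bodies.** Consider a body with angular velocity $\mathbf f+v\mathbf h$ in its own frame, where $|v|\le1$ and $\mathbf f,\mathbf h$ are linearly independent. A change of body axes and time scale gives (1), with $\delta$ equal to the angle between $\mathbf f+\mathbf h$ and $\mathbf f-\mathbf h$. Corollary 3.2 applies to all such systems. Theorem 3.1 applies when $|\langle\mathbf f,\mathbf h\rangle|<|\mathbf h|^2$. The exact count in the remaining case, that of a vehicle turning to one side only, is not settled here.

## 5 Appendix

### 5.1 Proof of Lemma 3.4

**(1)** Every regular chain is generated by the switching rule in the proof of Lemma 3.3, started from $\psi=(0,\pm\mu,\lambda)$. At a switch, write $\mathbf N=\lambda\mathbf M+\mu\mathbf E$, where $\mathbf M,\mathbf E,\mathbf X$ are orthonormal. The two centers are
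$$\lambda q\,\mathbf M+\mu q\,\mathbf E+\sin\beta\,\mathbf X,\qquad
\lambda p\,\mathbf M+\mu p\,\mathbf E-\sin\alpha\,\mathbf X.$$
Their longitudes lie on opposite sides of that of $\mathbf E$, at offsets $\chi_L$ and $\chi_R$. Longitude increases along the chain, because
$$\langle\mathbf M,c_j\times c_{j+1}\rangle=|\psi_2|\sin\delta=\mu\sin\delta>0.$$
We also obtain
$$\rho_j\cos\chi_j=\mu r_j,\qquad \rho_j\rho_{j+1}\sin\chi=\mu\sin\delta. \tag{14}$$

**(2)** The left pole of the edge belonging to a switch is $\mu\mathbf M-\lambda\mathbf E$. If $\mathbf E$ has longitude $\tau$, then (14) gives
$$\langle\mu\mathbf M-\lambda\mathbf E,c_j\rangle=\lambda\rho_j\big(\cos\chi_j-\cos(j\chi-\tau)\big).$$
The intervals $[j\chi-\chi_j,j\chi+\chi_j]$ are consecutive, and the values of $\tau$ are their common endpoints. If $c_j$ is not an end of the edge, the hypothesis therefore yields
$$\chi_j<|j\chi-\tau|\le k\chi+|\chi_0-\chi_k|-\chi_j<2\pi-\chi_j.$$
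So each edge has all the other vertices strictly on its left. All vertices lie in an open hemisphere. Hence the edges are consecutive sides of their convex hull, and the remaining side is the chord.

**(3)** By part (1) and (14), the chord length $d$ satisfies
$$\sin\frac d2=\rho_0\sin n\chi=\frac{\sin\delta\cos\chi_1}{r_1}\cdot\frac{\sin n\chi}{\sin\chi}.$$
Both factors are positive for $n\chi<\pi$. The first is strictly decreasing in $\lambda$, and the second is nonincreasing.

Suppose $c_0$ is an $R$-vertex. Its first edge makes the angle $(\pi-x_R)/2$ with the meridian towards $\mathbf M$. Let $\zeta$ be the corresponding signed angle for the chord. In the isosceles triangle $\mathbf Mc_0c_k$, we have $\cot\zeta=\lambda p\tan n\chi$, so $\zeta=\pi/2-\omega_n$. The difference of the two angles is $\omega_n-x_R/2$. Values at $\lambda=0$ are understood by continuity.

**(4)** Divide the relevant arc of the parallel through the $L$-vertices into $j$ equal parts. Each part spans a longitude of at most $2\chi\le\pi$. Its ends are therefore no farther apart than two consecutive $L$-vertices, and those are within $2\delta$.

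**(5)** Inequality (3) gives $2\omega_n\ge n(x_R+x_L)$. Since $x_R\le x_L$ and $p\ge q$,
$$n(px_R+qx_L)\le\tfrac n2(p+q)(x_R+x_L)\le(p+q)\omega_n.$$
Thus $\Delta_n\ge(p-q)\omega_n$. As $n\chi\to\pi$, we have $\omega_n\to\pi$, so the limit of $\Delta_n$ is at least $\pi(p-q)$.

Now vary $\lambda$ and take the inner product of (12) with $\mathbf M$. By (11),
$$-\lambda\dot\Delta_n=\dot d_n\,\langle\mathbf M,\mathbf e\rangle=\dot d_n\,\frac{\rho_0^2\sin2n\chi}{\sin d_n}.$$
Hence $\Delta_n$ increases while $n\chi<\pi/2$ and decreases afterwards. Together with the bound on its limit, this proves the last assertion. ∎

### 5.2 Proof of Lemma 3.5

Change the arc angles $\phi_j$ to $\phi_j+\varepsilon v_j$. The final configuration is multiplied on the left by the ordered product of the rotations through $\varepsilon v_j$ about $c_j$. The rotation vector of this product is
$$\varepsilon\sum_jv_jc_j+\frac{\varepsilon^2}{2}\mathbf Z+O(\varepsilon^3),\qquad
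\mathbf Z=\sum_{i<j}v_iv_j\,c_i\times c_j.$$

The component of $\sum v_jc_j$ perpendicular to $\mathbf M$ vanishes exactly when the real polynomial $\sum\rho_jv_jz^j$ vanishes at $e^{\mathrm i\chi}$. Equivalently,
$$\rho_jv_j=W_{j-1}-2\cos\chi\,W_j+W_{j+1}\qquad(0\le j\le k)$$
for some $W\in\mathbb R^{k-1}$, extended by zeros.

For such $v$, we use (14) and the identity $\cos(\chi-\chi_j)-\cos\chi\cos\chi_j=\sin\chi\sin\chi_j$ to obtain
$$\sum_jr_jv_j=\frac{2\sin\chi}{\mu}\sum_jW_j\sin\chi_j,\qquad
\sum_jv_jc_j=\lambda\Big(\sum_jr_jv_j\Big)\mathbf M. \tag{15}$$
Moreover,
$$\sum_{i<j}\rho_iv_i\sin((j-i)\chi)=W_j\sin\chi,$$
since both sides satisfy the same second order recurrence and initial conditions. Multiplying by $\rho_jv_j$ and summing gives
$$\langle\mathbf M,\mathbf Z\rangle=2\sin\chi\,F(W). \tag{16}$$

*The case $\lambda>0$.* The vectors $c_0,c_1,c_2$ are independent, because $0<x_1<\pi$. So the angle vectors with the given final configuration locally form a manifold. By (15), its tangent space corresponds to $\mathcal H$, and the first variation of length vanishes on it.

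Along a curve $\phi+\varepsilon v+\varepsilon^2y+\cdots$ in this manifold, we have $\sum y_jc_j=-\mathbf Z/2$. Taking the inner product with $\mathbf M$ shows that the length changes by
$$-\frac{\varepsilon^2\sin\chi}{\lambda}F(W)+O(\varepsilon^3).$$
The usual necessary and sufficient second order conditions give both assertions for $\lambda>0$.

*The case $\lambda=0$.* Suppose $F(W)>0$ for some $W$. By perturbing $W$ and changing its sign if necessary, we may assume that $\sum r_jv_j<0$. By (15), $\sum v_jc_j=0$.

Insert a turn of the opposite type, with angle $\eta$, in the middle of the arc about $c_1$. Its center $c'$ satisfies $\langle\mathbf M,c'\rangle<0$, while $c_0,c_1$ span $\mathbf M^\perp$. By the implicit function theorem, we can restore the final configuration by choosing $\eta$ and correcting $\phi_0,\phi_1$, all by amounts of order $\varepsilon^2$.

By (16), the $\mathbf M$-component of the endpoint equation is
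$$\eta\,\langle\mathbf M,c'\rangle+\varepsilon^2\sin\chi\,F(W)=O(\varepsilon^3).$$
Thus $\eta>0$ for small $\varepsilon>0$, and the new path is admissible. Its length changes by $\varepsilon\sum r_jv_j+O(\varepsilon^2)<0$, so the original path is not optimal. ∎
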